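# Security Control with a Secret Sampling Period: How Many Launches an Oblivious DoS Attacker Needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic sampling under an unknown denial-of-service (DoS) attack that is *oblivious*, meaning that it does not depend on the sampling period. For every attacker of finite frequency, the loss ratio asymptotically equals the fraction of time under attack, except for a set of periods of Hausdorff dimension zero. We characterize these exceptional sets. We then ask how many launches are needed to break this equality. For every $\gamma>0$, one attacker with zero duration ratio and at most $\exp(t^\gamma)$ launches by large times $t$ breaks it for every period at once. Given the quasi-Riemann hypothesis, proved in recent preprints, this is sharp: against $\exp(t^{o(1)})$ launches, the equality holds for almost every period. For noise-free systems, the results give consensus and impulsive stabilization without estimating the DoS frequency or monitoring the channel.

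## I. Introduction

A *denial-of-service* (DoS) attack prevents packets from reaching their destination. In the model of De Persis and Tesi [1], it is described by a *duration-bound* $B_d$ and a *frequency-bound* $B_f$. A sampler with period $\Delta$ then loses, in the long run, at most the fraction

$$B_d+\Delta B_f \tag{1}$$

of its packets. Many anti-DoS designs rest on this estimate. It cannot be improved when the attack is matched to the period [2], so these designs sample faster than the attacker switches.

Sun, Lu, Ho and Li [3] pointed out that a defender rarely knows $B_d$ or $B_f$. They estimate both online and shorten the period accordingly. Their estimator needs an exact record of the attack in continuous time. It also excludes three *edge cases*: duration ratio one, infinite frequency, and unbounded attack lengths. The sharper estimator in [4] has the same requirements and assumes additional regularity.

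In [3], the opponent is one fixed, unknown DoS sequence. This viewpoint suggests a question that a worst-case analysis at a given period cannot raise. If the attacker does not know the period either, is the term $\Delta B_f$ really there? A fixed sequence can be matched to some periods, and it can change its target over time. How many launches does it need in order to be matched to a substantial set of periods?

The closest control result is that of Cetinkaya *et al.* [5], who obtain consensus at any attack frequency by drawing every transmission time independently. Their protocol also handles certain listening attackers, but it gives up periodic sampling. The same principle underlies the fact that Poisson arrivals see time averages [6]. A periodic sampler has no such independence, since one number determines all its instants.

Mathematically, our question is a nonperiodic form of Khinchin's conjecture [7] that the multiples of almost every number visit a measurable set with the correct frequency. That conjecture is false [8]; see also [9] for nonperiodic sets and [10] for a survey. To our knowledge, the number of intervals needed for a counterexample has not been determined. We adapt the use of integers without large prime factors, developed for character sums by Montgomery and Vaughan [11] and by Granville and Soundararajan [12].

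The paper makes three contributions. The first is the launch threshold (Theorem 1). An attacker with $\exp(t^\gamma)$ launches can bias every sampler $t_k=k\Delta$ simultaneously. An attacker with $\exp(t^{o(1)})$ launches biases almost none. The latter statement uses the zero-free half-plane for the Riemann zeta function from [13]. Classical estimates alone give it up to $\exp((\ln t)^c)$ launches for $c<3/2$, which already includes every polynomial growth.

The second contribution describes what remains of the frequency term. For attackers of finite frequency, we characterize the sets of periods that one attacker can bias (Theorem 2). On a finite horizon, the worst mean-square error over periods grows with the number of launches with exponent exactly twice the Lindelöf exponent of the zeta function (Theorem 3).

The third contribution concerns the two control scenarios of [3]. We give designs that use no frequency information (Theorems 4 and 5). If the sampling phase is also secret, almost every admissible periodic sampler yields consensus exactly when the total attack-free time is infinite. This criterion covers all three edge cases.

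All guarantees concern oblivious attackers, apart from the limited leakage allowed in Remark 3. An attacker who times two consecutive packets learns the period. Against such an attacker, (1) and the designs of [3] remain the relevant ones.

We write $\mathbb N$ for the nonnegative integers, $|A|$ for Lebesgue measure and $1_A$ for an indicator function. "Almost every" refers to Lebesgue measure. The fractional part of $x$ is $\{x\}$, and its distance to the nearest integer is $\|x\|$. The Fourier transform is $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$. The letter $p$ denotes a prime, $\zeta$ is the Riemann zeta function, and $C$ is a constant that may change between lines.

## II. Periodic sampling under unknown DoS

### A. Problem formulation

As in [1], [3], a *DoS sequence* $\xi=\{H_n\}$ is a finite or infinite sequence of intervals

$$H_n=\{h_n\}\cup[h_n,h_n+\tau_n),\qquad h_1\ge0,\quad h_{n+1}>h_n+\tau_n .$$

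Let $\Xi=\bigcup_nH_n$ and $\Theta=[0,\infty)\setminus\Xi$. Their intersections with $[0,t]$ are $\Xi(0,t)$ and $\Theta(0,t)$. The number $n_\xi(0,t)$ of launches $h_n\le t$ is assumed finite for each $t$. By [3, Lemma 1], the infima of the duration-bounds and frequency-bounds of $\xi$ are

$$d_\xi=\limsup_{t\to\infty}\frac{|\Xi(0,t)|}{t},\qquad f_\xi=\limsup_{t\to\infty}\frac{n_\xi(0,t)}{t}.$$

A sampler with period $\Delta>0$ and phase $\phi\in[0,1)$ transmits at $t_k=(k+\phi)\Delta$, $k\in\mathbb N$. Let $L(t;\Delta,\phi)$ and $S(t;\Delta,\phi)$ count the instants in $(0,t]$ that lie in $\Xi$ and in $\Theta$, respectively. The *excess loss* is

$$R(t;\Delta,\phi)=L(t;\Delta,\phi)-|\Xi(0,t)|/\Delta .$$

We omit $\phi$ when it is zero. Zero phase is the setting of [2], [3], and it lets the attacker know when sampling starts. Counting instants in intervals gives

$$|R(t)|\le n_\xi(0,t),\qquad |R(t')-R(t)|\le1+|t'-t|/\Delta,\qquad |L(t)+S(t)-t/\Delta|\le1. \tag{2}$$

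The first inequality is the source of (1).

**Definition 1** *(Fair sampler).* The *bias* of a sampler against $\xi$ is

$$\delta_\xi(\Delta,\phi)=\limsup_{t\to\infty}\frac{\Delta\,|R(t;\Delta,\phi)|}{t}.$$

The pair $(\Delta,\phi)$ is *fair* if its bias is zero. A period $\Delta$ is fair if $(\Delta,0)$ is fair.

A fair sampler has upper loss ratio $d_\xi$, whatever the value of $f_\xi$.

**Example 1.** Let $H_n=[n,n+0.1)$. The period $\Delta=1$ loses every packet after time zero and has bias $0.9$. Every irrational period is fair, by equidistribution modulo one. This argument depends on the periodicity of $\xi$, which we do not assume.

To grade attackers of infinite frequency, we use the following quantity.

**Definition 2** *(Launch exponent).*

$$\gamma_\xi=\limsup_{t\to\infty}\frac{\ln\ln(3+n_\xi(0,t))}{\ln t}.$$

Thus $\gamma_\xi=0$ means that $n_\xi(0,t)\le\exp(t^{o(1)})$.

**Problem 1** *(Fairness without estimation).*

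a) Determine how fast $n_\xi(0,t)$ may grow while almost every period remains fair.

b) Describe the unfair periods when $f_\xi<\infty$.

### B. Solution to Problem 1: The launch threshold

An integer is *$y$-smooth* if it has no prime factor larger than $y$. Let $\Psi(x,y)$ count the $y$-smooth integers in $[1,x]$. Dickman's theorem [16, Ch. III.5] states that

$$\Psi(x,y)/x\to\rho(u)\quad\text{when }x\to\infty\text{ and }\ln x/\ln y\to u\in(0,\infty). \tag{3}$$

The function $\rho$ is continuous, positive and nonincreasing. It equals $1$ on $[0,1]$ and tends to $\rho(\infty)=0$.

**Assumption 1.** There is $\sigma_0\in[1/2,1)$ such that $\zeta(s)\ne0$ for $\operatorname{Re}s>\sigma_0$.

This is the quasi-Riemann hypothesis. It is proved with $\sigma_0=7/8$ in [13] and with $\sigma_0=599/600$ in [14], and [15] presents a proof for $\sigma_0=1/2$. Since these are recent preprints, we keep the assumption explicit. It enters only statement 2) below and the consequences of that statement.

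**Theorem 1.** Consider the samplers $t_k=k\Delta$.

1) If $\ln(1+n_\xi(0,t))=O((\ln t)^c)$ for some $c<3/2$, then almost every period is fair.

2) Under Assumption 1, every DoS sequence satisfies
$$\delta_\xi(\Delta)\le\rho\big((1-\sigma_0)/\gamma_\xi\big)\quad\text{for almost every }\Delta.$$
In particular, almost every period is fair if $\gamma_\xi=0$.

3) For each $\gamma\in(0,1]$, there is a DoS sequence with $d_\xi=0$, $\sup_n\tau_n\le2$ and $\ln(1+n_\xi(0,t))=o(t^\gamma)$ such that
$$\limsup_{t\to\infty}\frac{\Delta\,L(t;\Delta)}{t}\ge\rho(1/\gamma)>0\quad\text{for every }\Delta>0.$$

*Proof.* See Appendix A. □

Under Assumption 1, the bound $\gamma_\xi\le\gamma$ therefore guarantees fairness of almost every period if and only if $\gamma=0$.

**Remark 1.** The attacker in statement 3) is periodic in $\ln t$ on long windows. Since $\ln(k\Delta)=\ln k+\ln\Delta$, the unknown period becomes a mere shift on that scale. The attacker picks a frequency $\omega$ for which $\omega\ln p$ is close to an integer for all small primes. All instants with a smooth index $k$ then fall at nearly the same position in its cycle. The proof of statement 2) shows that the other indices cannot be aligned.

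**Remark 2.** For a fair period and any $B>d_\xi$, we have $L(t;\Delta)\le C+Bt/\Delta$. Hence (1) can be replaced by $B$ in every argument that uses the DoS model only through a loss count on $[0,t]$. Moreover, $\Delta L(t;\Delta)/t-|\Xi(0,t)|/t\to0$. The duration ratio that [3], [4] take from a continuous record can thus be read from the acknowledgments of one sampler, however slow.

We turn to part b) of Problem 1.

**Definition 3** *(Thin set).* A set $E\subset(0,\infty)$ is *thin* if there are $C,c>0$ and intervals $I_j$ with $|I_j|\le Ce^{-cj}$ such that each point of $E$ lies in infinitely many $I_j$.

**Theorem 2.** For $E\subset(0,\infty)$, the following are equivalent.

1) $E$ is a countable union of thin sets.

2) There is $\xi$ with $f_\xi<\infty$ such that, for each $\Delta\in E$, some pair $(\Delta,\phi)$ is unfair.

3) There is $\xi$ with $f_\xi<\infty$ and $|\Xi|<\infty$ for which every period in $E$ is unfair.

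*Proof.* See Appendix B. □

Since $\sum_j|I_j|^s<\infty$ for all $s>0$, these sets have Hausdorff dimension zero. So for every attacker admitted in [3], all periods outside a set of dimension zero are fair for all phases. The exceptional set need not be countable: open intervals $I_j$ centered at the positive rationals produce a thin dense $G_\delta$ set.

**Remark 3.** Some knowledge of the period is harmless. Let the attack depend on $\Delta$, with a common bound $n_\xi(0,t)+1\le Ft$ for $t\ge1$. Suppose that $\Xi(0,t)$ takes at most $M(t)$ values as $\Delta$ varies, where $M$ is nondecreasing and $\int_1^\infty M(t)t^{-2}dt<\infty$. Then almost every period is still fair (see Appendix B). This allows the attacker $(1-\varepsilon)\log_2t$ bits of information about $\Delta$ by time $t$.

The attacker in Theorem 1 exploits the known starting time. If the phase is secret too, no number of launches helps. The proof is a second-moment argument of the "doubly metric" kind in [17, Ch. VII].

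**Proposition 1.** For every DoS sequence, almost every pair $(\Delta,\phi)$ is fair. More precisely, for almost every pair, $\Delta S(t;\Delta,\phi)/|\Theta(0,t)|\to1$ if $|\Theta|=\infty$, and $S(t;\Delta,\phi)$ is bounded if $|\Theta|<\infty$.

*Proof.* Put $r=1/\Delta$ and $A=\Theta\cap(0,t]$. As a function of $\phi$, the quantity $S/r=r^{-1}\sum_{k\in\mathbb Z}1_A((k+\phi)/r)$ has Fourier coefficients $\hat1_A(2\pi mr)$, $m\in\mathbb Z$. For $a>0$, Parseval's and Plancherel's identities give

$$\int_a^{2a}\!\!\int_0^1\Big(\frac Sr-|A|\Big)^2d\phi\,dr=\frac1{2\pi}\int|\hat1_A(\omega)|^2\sum_{\frac{|\omega|}{4\pi a}\le m\le\frac{|\omega|}{2\pi a}}\frac1m\;d\omega\le2|A|.$$

If $|\Theta|=\infty$, choose $s_j$ with $|\Theta(0,s_j)|=j^2$. The squared relative errors at these times have integrals at most $2/j^2$, so they tend to zero almost everywhere. Monotonicity in $t$ extends the limit to all times.

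If $|\Theta|<\infty$, the total number of successes has mean $r|\Theta|$ over $\phi$, so it is finite almost everywhere. In both cases fairness follows from (2). □

### C. Time required for a fair count

To measure the excess loss on a finite horizon, define

$$W(n)=\sup\Big\{\frac1t\int_0^\infty R(t;\Delta)^2\,d\Delta\Big\},$$

where the supremum is over all $t>0$ and all $\xi$ with $n_\xi(0,t)\le n$. Let $\nu$ be the Lindelöf exponent, that is, the infimum of all $c\ge0$ such that $\zeta(\frac12+i\omega)=O(\omega^c)$ as $\omega\to\infty$. Bourgain [18] proved $\nu\le13/84$. The Lindelöf hypothesis, a consequence of the Riemann hypothesis, states that $\nu=0$.

**Theorem 3.** We have

$$\limsup_{n\to\infty}\frac{\ln W(n)}{\ln n}=2\nu .$$

In particular, if $\Delta$ is uniform on $[a,2a]$, then for all $\xi$ and all $t,\varepsilon>0$,

$$\Pr\Big(\Big|\frac{\Delta L(t;\Delta)}t-\frac{|\Xi(0,t)|}t\Big|>\varepsilon\Big)\le\frac{C\,a\,n_\xi(0,t)^{1/3}}{\varepsilon^2\,t}, \tag{4}$$

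with an absolute constant $C$.

*Proof.* By scaling, take $t=1$. The set $A=\Xi\cap(0,1]$ consists of at most $n$ intervals, with endpoints $u_j\le v_j$. For all but countably many $\Delta$,

$$R(1;\Delta)=\sum_j\big(\{u_j/\Delta\}-\{v_j/\Delta\}\big).$$

For $0<\operatorname{Re}s<1$ we have $\int_0^\infty\{v/\Delta\}\Delta^{s-1}d\Delta=-v^s\zeta(s)/s$ [19, (2.1.5)]. This is the identity behind the Nyman–Beurling criterion [20]. Put $G(x)=e^{x/2}1_A(e^x)$. Plancherel's theorem for the Mellin transform gives

$$\int_0^\infty R(1;\Delta)^2d\Delta=\frac1{2\pi}\int|\zeta(\tfrac12+i\omega)|^2\,|\hat G(\omega)|^2\,d\omega. \tag{5}$$

*Upper bound.* We have $\frac1{2\pi}\int|\hat G|^2=|A|\le1$. Also $0\le G\le1$, and $G$ has variation at most $2n$. Hence, for $h>0$,

$$\frac1{2\pi}\int|\hat G(\omega)|^2(2-2\cos\omega h)\,d\omega=\int|G(x+h)-G(x)|^2dx\le2nh.$$

The mean of $2-2\cos\omega h$ over $h\in[0,2/T]$ is at least $1$ when $|\omega|\ge T$. Therefore $\frac1{2\pi}\int_{|\omega|\ge T}|\hat G|^2\le2n/T$. For $\nu<c<1/2$, splitting (5) at $|\omega|=2^jn$ yields

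$$W(n)\le Cn^{2c}+C\sum_{j\ge0}(2^jn)^{2c}2^{-j}=O(n^{2c}).$$

Taking $c=1/6$ and applying Chebyshev's inequality proves (4).

*Lower bound.* For large $\omega_0$, let

$$A=\big\{e^x:-1\le x<0,\ \ \omega_0x/(2\pi)\in\mathbb Z+[-\tfrac14,\tfrac14)\big\}.$$

This set has at most $\omega_0$ intervals. The periodic function $z\mapsto e^{-iz}1_{\cos z\ge0}$ has mean $1/\pi$. Integration by parts gives, uniformly for $|v|\le1$,

$$\hat G(\omega_0+v)=\frac1\pi\int_{-1}^0e^{(1/2-iv)x}dx+O(1/\omega_0).$$

The integral has real part at least $e^{-1/2}\cos1>0$. By (5),

$$\int_{\omega_0-1}^{\omega_0+1}|\zeta(\tfrac12+i\omega)|^2d\omega\le C\,W(\lceil\omega_0\rceil).$$

An inequality of Heath-Brown [21, Lemma 7.1] gives, for large $T$,

$$|\zeta(\tfrac12+iT)|^2\le C\ln T\Big(1+\int_{|v|\le\ln^2T}|\zeta(\tfrac12+iT+iv)|^2dv\Big).$$

Thus $W(n)=O(n^{2c})$ with $c\ge0$ implies $\nu\le c$. Since also $W(n)\ge W(1)>0$, the proof is complete. □

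The bound (4) concerns the duration ratio realized by time $t$, which may differ from $d_\xi$. By Theorem 3, the estimate $W(n)=n^{o(1)}$ is equivalent to the Lindelöf hypothesis.

## III. Anti-DoS consensus of MASs

### A. Problem formulation

Consider the multi-agent system (MAS) $\dot x_i=u_i$, $i=1,\dots,N$, with the protocol used in [3]. The input is zero before $t_0$. On $[t_k,t_{k+1})$ it is

$$u_i=\begin{cases}\sum_ja_{ij}\big(x_j(t_k)-x_i(t_k)\big),&t_k\in\Theta,\\0,&t_k\in\Xi.\end{cases} \tag{6}$$

**Assumption 2.** The graph is undirected and connected. Its Laplacian $\mathscr L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

Let $e(t)$ be the vector of deviations from the initial average. *Average consensus* means $e(t)\to0$.

**Problem 2.** Reach average consensus with a constant period and without any attack data.

### B. Solution to Problem 2: A constant period

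**Theorem 4.** Let Assumption 2 hold, let $0<\Delta<2/\lambda_N$, and put $q=\max_{i\ge2}|1-\Delta\lambda_i|<1$.

1) If $d_\xi<1$ and $(\Delta,\phi)$ is fair, then (6) reaches average consensus, and
$$\limsup_{t\to\infty}\frac{\ln|e(t)|}{t}\le\frac{1-d_\xi}{\Delta}\ln q .$$

2) For every DoS sequence and almost every pair in $(0,2/\lambda_N)\times[0,1)$, average consensus is reached from all initial states if and only if $|\Theta|=\infty$.

*Proof.* See Appendix C. □

**Remark 4.** By Theorem 2, statement 1) applies to every attacker admitted in [3], for all admissible periods outside a set of dimension zero. Statement 2) restricts neither the duration ratio, nor the frequency, nor the attack lengths.

## IV. Anti-DoS impulsive stabilization of nonlinear systems

### A. Problem formulation

Consider $\dot X=\Phi(t,X)$, with the impulse $X(t_k)=X(t_k^-)+U(X(t_k^-))$ applied at each control instant $t_k>0$ in $\Theta$. We use the Lyapunov conditions of [3] in the following form.

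**Assumption 3.** Solutions exist for all $t\ge0$. There are $\beta>0$, $\mu\in(0,1)$ and a nonnegative function $V(t)=V(t,X(t))$ with two properties. Between successful impulses, $V$ is continuous and $D^+V\le\beta V$. At each successful impulse, $V(t_k)\le\mu V(t_k^-)$.

Let $V(0)>0$, and let $S(t)$ count the successful impulses up to time $t$. Then

$$V(t)\le V(0)\,e^{\beta t}\mu^{S(t)}. \tag{7}$$

When $V$ is comparable to a power of $|X|$, exponential decay of $V$ gives exponential decay of $X$.

**Problem 3.** Make $V$ decay exponentially with $\inf_k(t_{k+1}-t_k)>0$, using no information about the DoS frequency.

### B. Solution to Problem 3: Nested periodic sequences

If a duration-bound below one is known, a constant period will suffice. Otherwise we halve the period when necessary. Choose a decay rate $\alpha>0$, a pair $(\Delta_0,\phi)$, and positive thresholds $c_0<c_1<\cdots$ tending to infinity. The scheduler uses one of the two signals

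$$v(t)=e^{(\beta+\alpha)t}\mu^{S(t)}\qquad\text{or}\qquad v(t)=e^{\alpha t}V(t)/V(0). \tag{8}$$

The first needs only acknowledgments. The second needs only the sampled state at the scheduler, and no attack detection. Set

$$t_0=\phi\Delta_0,\qquad m_k=\min\Big\{m\in\mathbb N:\max_{i\le k}v(t_i)\le c_m\Big\},\qquad t_{k+1}=t_k+2^{-m_k}\Delta_0. \tag{9}$$

**Theorem 5.** Let Assumption 3 hold and $d_\xi<1$.

1) For every fair periodic sampler,
$$\limsup_{t\to\infty}\frac{\ln V(t)}t\le\beta-\frac{(1-d_\xi)|\ln\mu|}{\Delta}.$$
Thus $V$ decays exponentially if $\Delta<\Delta^*:=(1-d_\xi)|\ln\mu|/\beta$. Equality holds for the scalar system $\dot X=\beta X$, $X(t_k)=\mu X(t_k^-)$, $V=|X|$.

2) Suppose that all pairs $(2^{-m}\Delta_0,\{2^m\phi\})$, $m\in\mathbb N$, are fair. Then (9) changes the period finitely often, and $V(t)\le Ce^{-\alpha t}V(0)$. The constant depends on $\xi$ and on the design. With the second signal in (8), it may also depend on $X(0)$.

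3) For every $\xi$, the hypothesis of statement 2) holds for almost every $(\Delta_0,\phi)$. For $\phi=0$, it holds for almost every $\Delta_0$ if $\xi$ satisfies statement 1) of Theorem 1, or if $\gamma_\xi=0$ and Assumption 1 holds.

*Proof.* See Appendix D. □

**Remark 5.** For a constant period with zero phase, some limit on the launches is necessary. Take $\gamma=1$ in statement 3) of Theorem 1. Then $d_\xi=0$, yet $\liminf_{t\to\infty}S(t;\Delta)/t=0$ for all $\Delta$. This one attacker makes the scalar system unbounded for every period.

## V. Numerical examples

The following values are evaluations of the bounds above, not simulations.

**Example 2.** The impulsive example of [3] has $\mu=0.7$, $\beta=1.1612$, $d_\xi=2/3$ and $f_\xi=0.5$. A design based on (1) requires $\Delta<(1-d_\xi)/(f_\xi+\beta/|\ln\mu|)$, even with exact parameter values. The table compares this limit with $\Delta^*$ as the attacker becomes faster.

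| Launches by time $t$ | Limit from (1) | Limit for almost every period |
|---|---|---|
| $0.5\,t$ | $0.0888$ | $0.1024$ |
| $1000\,t$ | $0.00033$ | $0.1024$ |
| $t^{10}$ | no admissible period | $0.1024$ |

The last column assumes an oblivious attacker and does not use Assumption 1.

**Example 3.** With $\exp(\sqrt t)$ launches and zero duration ratio, an attacker can force an upper loss ratio of at least $\rho(2)=1-\ln2\approx0.307$ on every sampler with zero phase. Under Assumption 1 with $\sigma_0=7/8$, an attacker limited to $\exp(t^{1/32})$ launches causes a bias of at most $\rho(4)<0.005$ for almost every period.

## VI. Conclusion

Against an oblivious attacker of finite frequency, the frequency term in (1) is needed only for a set of periods of dimension zero. Given the quasi-Riemann hypothesis, almost every period is fair whenever the launch exponent is zero, while every positive exponent admits an attacker that biases all periods. The resulting consensus and stabilization designs need no frequency estimate.

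Two questions remain open. For launch exponent $\gamma\in(0,1)$, we locate the worst almost-everywhere bias only between $\rho(1/\gamma)$ and $\rho((1-\sigma_0)/\gamma)$. Also, fairness does not bound the length of runs of losses, so our results give no $\mathcal L_\infty$-gain under persistent noise.

## Appendix

### A. Proof of Theorem 1

We first reduce the bias to a sum of the numbers $k^{i\omega}$. Fix $a>0$. For a large integer $N$ and a set $\mathcal K\subset\{1,\dots,N\}$, put

$$n=n_\xi(0,6aN),\qquad T=N(n+1)^2,\qquad \Sigma=\sup_{2N^{3/5}\le|\omega|\le T}\Big|\sum_{k\in\mathcal K}k^{i\omega}\Big| .$$

**Lemma 1.** Suppose that sets $\mathcal K=\mathcal K_N$ can be chosen with

$$\Sigma=O(N/\ln^2N),\qquad \limsup_{N\to\infty}\big(1-\operatorname{card}(\mathcal K_N)/N\big)\le\delta .$$

Then $\delta_\xi(\Delta)\le\delta$ for almost every $\Delta\in[a,2a]$.

*Proof.* Let $g$ be the indicator of $\{x:e^x\in\Xi\cap[a,6aN]\}$. Put $\eta=N^{-4/5}$ and

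$$g_1(x)=\frac1\eta\int_0^\eta g(x+s)\,ds,\qquad g_2=g-g_1.$$

Then $0\le g_1\le1$ and $|g_2|\le1$. For $\Delta\in[a,2a]$ and $x=\ln\Delta$, we have $L(N\Delta;\Delta)=\sum_{k=1}^Ng(x+\ln k)$.

The function $g_1$ is $\eta^{-1}$-Lipschitz. So $v\mapsto g_1(x+\ln v)$ has variation at most $\eta^{-1}\ln N$ on $[1,N]$, and its sum and integral there differ by at most $1+\eta^{-1}\ln N$. For $0\le s\le\eta$,

$$\int_1^Ng(x+s+\ln v)\,dv=\frac{|\Xi\cap[\Delta e^s,N\Delta e^s]|}{\Delta e^s}=\frac{|\Xi(0,N\Delta)|}\Delta+O(1+\eta N).$$

Average over $s$, and bound the terms of $g_2$ with $k\notin\mathcal K$ by $1$. With $Y_N(x)=\sum_{k\in\mathcal K}g_2(x+\ln k)$, we obtain

$$|R(N\Delta;\Delta)|\le N-\operatorname{card}(\mathcal K)+O(N^{4/5}\ln N)+|Y_N(\ln\Delta)|. \tag{10}$$

The Fourier transform of $Y_N$ is $\hat g(\omega)$ times the multiplier

$$\Big(1-\frac1\eta\int_0^\eta e^{i\omega s}ds\Big)\sum_{k\in\mathcal K}k^{i\omega}.$$

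The first factor has modulus at most $\min\{2,\eta|\omega|\}$. The multiplier is therefore bounded by $2N^{4/5}$ for $|\omega|\le2N^{3/5}$, by $2\Sigma$ for $2N^{3/5}\le|\omega|\le T$, and by $2N$ everywhere.

We have $\int g^2\le\ln(6N)$. Also $|\hat g(\omega)|\le2n/|\omega|$, because $g$ is the indicator of at most $n$ intervals. Plancherel's theorem gives

$$\int|Y_N|^2\le4(N^{8/5}+\Sigma^2)\ln(6N)+CN^2n^2/T=O(N^2/\ln^3N).$$

For $N_j=\lceil e^{\sqrt j}\rceil$, the integrals of $|Y_{N_j}/N_j|^2$ are $O(j^{-3/2})$ and hence summable. So $Y_{N_j}/N_j\to0$ almost everywhere. Since $N_{j+1}/N_j\to1$, the lemma follows from (10) and (2). □

Countably many intervals $[a,2a]$ cover $(0,\infty)$, so it suffices to treat each one.

*Proof of statement 1).* We may assume $1\le c<3/2$, so that $\ln T=O((\ln N)^c)$. Take $\mathcal K=\{1,\dots,N\}$. By symmetry, let $2N^{3/5}\le\omega\le T$. The Vinogradov–Korobov estimate, in the form [22, Theorem 2], states that

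$$\Big|\sum_{M<k\le M'}k^{i\omega}\Big|\le CM\exp\Big(-\frac{\ln^3M}{133.66\ln^2\omega}\Big)$$

for integers $2\le M\le\omega$ and $M'\le2M$.

The terms $k\le\lceil\sqrt N\rceil$ contribute $O(\sqrt N)$. By dyadic decomposition, the remaining terms with $k\le\min\{N,\omega\}$ contribute $O(N\exp(-c'(\ln N)^{3-2c}))$ for some $c'>0$. For $\omega<k\le N$, the derivative of $\omega\ln k/(2\pi)$ is monotone and lies in $[\omega/(2\pi N),1/(2\pi)]$. The Kusmin–Landau inequality [16, Ch. I.6] bounds this part by $O(N/\omega)$. Thus Lemma 1 applies with $\delta=0$. □

For statement 2), we need a standard consequence of a zero-free half-plane, uniformly for very large $\omega$.

**Lemma 2.** Let Assumption 1 hold, fix $\sigma\in(\sigma_0,1)$, and put $H=N^{3/5}$. For large $N$, $1\le x\le N$ and $|\omega|\ge2H$,

$$\Big|\sum_{p\le x}p^{i\omega}\Big|\le C\,(x^\sigma+x/H)\ln|\omega|\,\ln^2N .$$

*Proof.* For $\sigma\le\operatorname{Re}s\le2$ and $|\operatorname{Im}s|\ge2$, we have $\zeta'/\zeta(s)=\sum_z(s-z)^{-1}+O(\ln|\operatorname{Im}s|)$. The sum is over the $O(\ln|\operatorname{Im}s|)$ zeros with $|\operatorname{Im}(z-s)|\le1$ [19, Theorems 9.2 and 9.6(A)]. Each term has modulus at most $1/(\sigma-\sigma_0)$. Hence $\zeta'/\zeta(s)=O(\ln|\operatorname{Im}s|)$ in this region.

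Let $\Lambda$ be the von Mangoldt function and $\sigma_1=1+1/\ln N$. Replace $x$ by $\lfloor x\rfloor+1/2$. The truncated Perron formula [16, Ch. II.2] gives

$$\sum_{m\le x}\Lambda(m)m^{i\omega}=-\frac1{2\pi i}\int_{\sigma_1-iH}^{\sigma_1+iH}\frac{\zeta'}{\zeta}(s-i\omega)\frac{x^s}s\,ds+O\Big(\frac{x\ln^2N}H\Big).$$

Move the contour to $\operatorname{Re}s=\sigma$. Throughout the rectangle, $|\omega|/2\le|\operatorname{Im}(s-i\omega)|\le3|\omega|/2$, so no pole is crossed. The left side contributes $O(x^\sigma\ln|\omega|\ln N)$. The horizontal sides contribute $O(x\ln|\omega|/H)$.

Proper prime powers contribute $O(\sqrt x)$ to the sum. Partial summation then removes the weight $\ln p$. □

*Proof of statement 2).* The bias never exceeds $1$, so assume $\gamma_\xi<1-\sigma_0$. Fix $u$ with $1<u<(1-\sigma_0)/\gamma_\xi$. Choose $\gamma'>\gamma_\xi$ and $\sigma>\sigma_0$ with $u\gamma'<1-\sigma$. Then $\gamma'<1/2$ and $\ln T=O(N^{\gamma'})$.

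Put $y=N^{1/u}$, and let $\mathcal K$ consist of the integers in $[1,N]$ that are not $y$-smooth. Each is uniquely $mp$, where $p>y$ is its largest prime factor. For fixed $m\le N/y$, the admissible $p$ are exactly the primes in an interval contained in $(y,N/m]$. Apply Lemma 2 at both ends of that interval and sum over $m$:

$$\Sigma\le C\ln T\,\ln^2N\sum_{m\le N/y}\Big[\Big(\frac Nm\Big)^\sigma+\frac N{mH}\Big]\le CN\ln^3N\,\big(N^{\gamma'-(1-\sigma)/u}+N^{\gamma'-3/5}\big).$$

Both exponents in the last factor are negative. By (3), Lemma 1 applies with $\delta=\rho(u)$. Finally, let $u$ increase to $(1-\sigma_0)/\gamma_\xi$ along a sequence. □

*Proof of statement 3).* The attack has stages $Q=5,6,\dots$. In stage $Q$, put

$$M=M_Q=e^{Q^3},\qquad y=M^\gamma,\qquad K=MQ^{Q+1},\qquad P=\lceil Q\log_2K\rceil .$$

Let $\pi(y)$ be the number of primes up to $y$. Dirichlet's simultaneous approximation theorem gives an integer $1\le\ell\le P^{\pi(y)}$ with $\|\ell K\ln p\|\le1/P$ for all $p\le y$. Put $\omega=\ell K$. An integer $k\le K$ has at most $\log_2K$ prime factors, counted with multiplicity. Hence

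$$\|\omega\ln k\|\le1/Q\quad\text{for every $y$-smooth }k\le K. \tag{11}$$

For $j=1,\dots,Q$, jam those times $s$ in the window $[MQ^{j-1},MQ^j)$ for which

$$\omega\ln s-j/Q\in\mathbb Z+[-2/Q,2/Q). \tag{12}$$

No other times are jammed. Stage $Q$ ends at $M_QQ^Q\le M_{Q+1}/(Q+1)$. After merging adjacent intervals, we obtain a DoS sequence.

*Duration.* Since $\omega\ge K$, each cycle of (12) lasts less than one time unit. The jammed fraction of a full cycle is at most $4e^{1/\omega}/Q\le5/Q$. Intervals merge only at window boundaries, so $\tau_n\le2$. For $M_Q\le t<M_{Q+1}$,

$$|\Xi(0,t)|\le t/Q+5t/Q+Q.$$

The three terms account for earlier stages, full cycles and incomplete cycles. Thus $d_\xi=0$.

*Launches.* Stage $Q$ contains at most $Q(\omega\ln Q+2)$ launches. Since $\pi(y)=O(y/\ln y)$ and $\ln P=O(\ln Q)$,

$$\ln\omega\le\ln K+\pi(y)\ln P=O(Q^3)+O(y\ln Q/Q^3)=o(M_Q^\gamma).$$

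Summing the launches over the stages begun by time $t$ gives $\ln(1+n_\xi(0,t))=o(t^\gamma)$.

*Losses.* Fix any $\Delta>0$ and let $Q\ge1/\Delta$. Choose $j\in\{1,\dots,Q\}$ with $\|\omega\ln\Delta-j/Q\|\le1/(2Q)$, and put $t=MQ^j$. If $k$ is $y$-smooth and $k\Delta\in[t/Q,t)$, then $k\le K$. By (11), $s=k\Delta$ satisfies (12). Therefore

$$L(t;\Delta)\ge\Psi(t/\Delta,y)-\frac t{Q\Delta}-1.$$

As $Q\to\infty$, we have $\ln(t/\Delta)/\ln y\to1/\gamma$. The claim follows from (3). □

### B. Proof of Theorem 2

The following lemma rests on the usual Plancherel count of large Fourier coefficients.

**Lemma 3.** Given $a>0$, $F\ge1$ and $\varepsilon\in(0,1)$, there is $J$ with the following property. Let $t\ge1$, and let $A\subset[0,t]$ be a union of at most $Ft$ intervals. Then $J$ intervals of length $1/t$ cover all $r\in[a,2a]$ that satisfy, for some $\phi$,

$$\sum_{k\in\mathbb Z}1_A\big((k+\phi)/r\big)>r\,(|A|+\varepsilon t). \tag{13}$$

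*Proof.* Put $\eta=\varepsilon/(6F)$, and let $B$ be the closed $\eta$-neighborhood of $A$. Then $|B|\le|A|+\varepsilon t/3\le2t$ and $B\subset[-2t,2t]$. Let $w$ be the triangular probability density on $[-\eta,\eta]$. We have $1_B*w\ge1_A$ and $0\le\hat w(\omega)\le\min\{1,4/(\eta\omega)^2\}$.

By Poisson summation applied to $1_B*w$, (13) implies

$$\sum_{m\ne0}|\hat1_B(2\pi mr)|\,\hat w(2\pi mr)>2\varepsilon t/3.$$

For some $m_0=m_0(a,F,\varepsilon)$, the terms with $|m|>m_0$ total at most $\varepsilon t/3$. Put $c=\varepsilon/(6m_0)$ and $\Omega=\{\omega:|\hat1_B(\omega)|\ge ct\}$. Then $2\pi mr\in\Omega$ for some $1\le m\le m_0$.

The function $\hat1_B$ is $4t^2$-Lipschitz. Its modulus is therefore at least $ct/2$ within distance $c/(8t)$ of each point of $\Omega$. Since $\int|\hat1_B|^2\le4\pi t$, a $1/t$-separated subset of $\Omega$ has at most $64\pi/c^3$ points. So that many intervals of length $2/t$ cover $\Omega$. Dividing them by $2\pi m$ for $m=1,\dots,m_0$ proves the lemma. □

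Clearly statement 3) implies statement 2).

*2) implies 1).* Choose $F$ with $n_\xi(0,t)+1\le Ft$ for $t\ge1$. Fix $a$ and $\varepsilon$. At each time $s_j=(1+\varepsilon)^j$, apply Lemma 3 to $\Xi\cap(0,s_j]$ and to $\Theta\cap(0,s_j]$. By (2), if $r=1/\Delta\in[a,2a]$ avoids the resulting $2J$ intervals of length $1/s_j$, then

$$|R(s_j;\Delta,\phi)|\le\varepsilon s_j/\Delta+1\quad\text{for all }\phi.$$

If this holds for all large $j$, then (2) gives $\delta_\xi(\Delta,\phi)\le2\varepsilon$ for all $\phi$.

Listed in order of $j$, the intervals have exponentially decreasing lengths. Inversion is Lipschitz on $[a,2a]$, so the periods whose reciprocals in $[a,2a]$ lie in infinitely many of them form a thin set. The union over rational $a$ and $\varepsilon$ contains $E$, and subsets of thin sets are thin.

In the setting of Remark 3, the intervals at time $s_j$ have total length at most $2JM(s_j)/s_j$. These numbers are summable by the integral condition. The Borel–Cantelli lemma then proves the remark.

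*1) implies 3).* After splitting the thin sets and enlarging the constants, write $E=\bigcup_{m\ge1}E_m$ as follows. Each point of $E_m$ lies in infinitely many intervals $I_{m,j}\subset[a_m,\infty)$, where $a_m>0$. These intervals have the form $[u,v)$ and length at most $C_me^{-c_mj}$. Put $N_{m,j}=e^{c_mj/3}$.

Choose $\varepsilon_m\in(0,1)$, and then $j_m$, such that

$$\frac{2\varepsilon_m}{a_m(1-e^{-c_m/3})}\le2^{-m},\qquad \varepsilon_mN_{m,j_m}\ge1,\qquad \sum_{j\ge j_m}4C_me^{-c_mj/3}\le2^{-m}.$$

For all $m$ and $j\ge j_m$, jam the dilated intervals $kI_{m,j}$ for all integers $k$ with $N_{m,j}<k\le(1+\varepsilon_m)N_{m,j}$.

Each pair $(m,j)$ contributes at most $2\varepsilon_mN_{m,j}$ intervals. All of them start after $a_mN_{m,j}$, and their total length is at most $4C_me^{-c_mj/3}$. Hence at most $t$ intervals start by time $t$. Their union is a DoS sequence with $f_\xi\le1$ and $|\Xi|\le1$.

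If $\Delta\in I_{m,j}$ and $j\ge j_m$, at least $\varepsilon_mN_{m,j}-1$ packets are lost by time $(1+\varepsilon_m)N_{m,j}\Delta$. Thus $\delta_\xi(\Delta)\ge\varepsilon_m/(1+\varepsilon_m)>0$ on $E_m$. □

### C. Proof of Theorem 4

The average of the states is constant. We have $e(t_{k+1})=(I-\Delta\mathscr L)e(t_k)$ if $t_k\in\Theta$, and $e(t_{k+1})=e(t_k)$ otherwise. Between sampling instants, $e$ is affine. Consequently $|e(t)|\le q^{S(t;\Delta,\phi)-1}|e(0)|$ whenever $S(t;\Delta,\phi)\ge2$.

For a fair pair, (2) gives

$$\liminf_{t\to\infty}\frac{S(t;\Delta,\phi)}t=\frac{1-d_\xi}\Delta, \tag{14}$$

which proves statement 1).

For statement 2), discard the finitely many periods $1/\lambda_i$, $i\ge2$. Then $I-\Delta\mathscr L$ is invertible, so a nonzero error converges to zero if and only if there are infinitely many successes. Proposition 1 completes the proof. □

### D. Proof of Theorem 5

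Statement 1) follows from (7) and (14). For the scalar system, (7) is an equality.

For statement 2), both signals in (8) satisfy

$$e^{\alpha t}V(t)/V(0)\le v(t)\le e^{(\beta+\alpha)t}\mu^{S(t)}. \tag{15}$$

So $m_k$ is bounded on bounded time intervals, and $t_k\to\infty$. The sequence $m_k$ is nondecreasing. By induction, $t_k-t_0$ is an integer multiple of $2^{-m_k}\Delta_0$. Choose $m^*$ with

$$2^{m^*}(1-d_\xi)|\ln\mu|/\Delta_0>\beta+\alpha.$$

Suppose that $m_k$ is unbounded. From some time on, every point of $t_0+2^{-m^*}\Delta_0\mathbb Z$ is then a control instant. This grid is the fair sampler $(2^{-m^*}\Delta_0,\{2^{m^*}\phi\})$. By (14) and (15), $v(t)\to0$. Hence $v$ is bounded, and so is $m_k$, a contradiction.

Thus $m_k\le\bar m$ for some $\bar m$, and $v(t_k)\le c_{\bar m}$ for all $k$. All control intervals, and $t_0$, are at most $\Delta_0$. Assumption 3 and (15) give

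$$V(t)\le\max\{1,c_{\bar m}\}\,e^{(\beta+\alpha)\Delta_0}e^{-\alpha t}V(0).$$

Finally, null sets have null preimages under the maps $\Delta_0\mapsto2^{-m}\Delta_0$ and $(\Delta_0,\phi)\mapsto(2^{-m}\Delta_0,\{2^m\phi\})$. Statement 3) follows from Theorem 1 and Proposition 1 by a countable union. □
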